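# Sharp query bounds for the ellipsoidal approximation of nearly ellipsoidal feasible regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jin, Xiong, Wang, Sangiovanni-Vincentelli and Zhang approximate the feasible region of a chance constraint in $\mathbb R^d$ by an ellipsoid. Their theorem gives error $\tau$ after $O(d^2\log(1/\tau))$ feasibility queries, provided that the region is exactly an ellipsoid and the queries are sufficiently diverse. We remove the second hypothesis, relax the first, and prove matching lower bounds. For an ellipsoid of aspect ratio $\kappa$, $\frac{d(d+3)}2\log_2(1/\tau)+O(d^2\log\kappa)$ queries give relative error $\tau$, and the leading coefficient is optimal. For a well-conditioned region within a factor $1+\delta$ of an ellipsoid, we show that the optimal error of $N$ queries acquires an additional term of order $\delta(1+d/\log N)$. We also show that at constant accuracy $O(d^2)$ randomized queries suffice, whereas deterministic algorithms need $\Omega(d^2\log d)$.

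## I. Introduction

A distribution system operator must choose reactive power set points before the output of distributed generation is known. The set points that keep all voltages within limits with a prescribed probability form a region that rarely has a usable formula, although single points are easy to test. An ellipsoid inside this region can replace the chance constraint by one convex quadratic constraint.

Li et al. [1] learn such an ellipsoid by bisecting along random rays. Their main theorem states that $O(d^2\log(1/\tau))$ queries give parameter error $\tau$. It assumes that the region is an ellipsoid, that a Gram matrix of the queries is well conditioned, and that $\tau$ is sufficiently small. The implied constant depends on the instance and on the queries.

A chance-constrained region is generally not an ellipsoid, and an empirical test makes mistakes near its boundary. We determine how much these imperfections cost. Our contributions are as follows.

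- **The region need not be an ellipsoid.** We allow arbitrary answers in a shell of relative width $\delta$ around an ellipsoid. The resulting error has order $\delta(1+d/\log N)$, which is optimal even for convex regions with exact oracles.
- **The query count is sharp.** For ellipsoids we find the leading coefficient of $\log(1/\tau)$ and, for a starting point away from the boundary, that of $\log\kappa$. All implied constants are absolute.
- **Randomization is necessary.** Our algorithm avoids the $d^2\log d$ term of coordinatewise search. No deterministic algorithm can avoid it.

Section II describes the application, and Section III the oracle model. Section IV gives the algorithm and the results, and Section V concludes. All proofs are in the Appendix.

### A. Prior results

The closest algorithm besides [1] is that of Kumar and Dasgupta [2]. They bisect along the directions $e_i$ and $e_i+e_j$ and learn a normalized positive definite matrix $M$ to Frobenius error $\tau$ from $\frac{d(d+1)}2\log(2d^2\operatorname{cond}(M)^2/\tau)+d$ triplet comparisons. Paes Leme and Schneider [3] reconstruct a linear function of $n$ features from $O(n\log(n/\tau))$ threshold queries. For quadratic features, both bounds contain a term of order $d^2\log d$.

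For misspecified linear models, optimal design amplifies the model error by $O(\sqrt n)$ [4], which is $O(d)$ for quadratic features. Reconstruction of a vector from linear queries with bounded noise is studied in [5]. For general convex bodies, isotropic rounding takes $\widetilde\Theta(d^3)$ membership queries [6].

Several of our tools are known:

- dithering for one-bit matrix estimation [7];
- nets on coordinate blocks [8], [9], and lower bounds that hide a spherical cap [9];
- the noisy power method [10], which we combine with a perceptron-type potential;
- repeated preconditioning, as in [11];
- packing lower bounds for binary queries [12].

The main new step combines these tools so that a coarse random grid, followed by $o(d^2)$ corrective measurements, achieves the optimal count and the optimal robustness together.

We do not use the proof in [1]. Its Gram matrix is singular as written, because each product $q_iq_j$ with $i\ne j$ is listed twice. Its Lemma 1 also fails for the projection onto the all-ones vector.

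## II. Problem set-up

### A. The feasible region in voltage control

In the linearized network model of [1], the voltage deviations at $d$ buses are $\mathbf R\mathbf p+\mathbf Xq+\mathbf n$. Here $\mathbf p$ is the given active injection, $q$ is the reactive injection, and $\mathbf n$ is random. The operator minimizes a convex cost over
$$K=\{q:g(q)\ge\alpha\},\qquad g(q)=\Pr\{\underline v\le \mathbf R\mathbf p+\mathbf Xq+\mathbf n\le\overline v\}.$$
Our results use only the geometric assumptions on $K$ stated in Section III.

### B. Approximation by ellipsoids

Throughout, $d\ge2$, $D=d(d+3)/2$, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $B$ for the Euclidean unit ball, $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

For an ellipsoid $E=\{q:(q-o)^\top A(q-o)\le1\}$, define its dilates and the depth of a point by
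$$t\star E=o+t(E-o),\qquad \operatorname{dep}(z)=1-(z-o)^\top A(z-o).$$
An ellipsoid $\hat E$ is a **$\tau$-approximation** of $K$ if
$$\hat E\subseteq K\subseteq(1+\tau)\star\hat E .$$
This criterion is affine invariant, and it guarantees that every point of $\hat E$ satisfies the chance constraint.

## III. The learning problem

As in [1], a feasible starting point is given. We take it as the origin. The numbers $\kappa\ge2$, $\gamma\in(0,1]$ and $\delta\in[0,1]$ are known, and the ellipsoid $E$ is unknown.

**Assumption 1.** $B\subseteq E\subseteq\kappa B$ and $\operatorname{dep}(0)\ge\gamma$.

**Assumption 2.** $E\subseteq K\subseteq(1+\delta)\star E$.

**Oracle.** The oracle accepts every point of $E$ and rejects every point outside $(1+\delta)\star E$. Its other answers are arbitrary and may depend on the history.

One may always take $\gamma=1/\kappa$. Indeed, if $o\neq0$, then $-o/|o|\in E$ and $A\succeq\kappa^{-2}I$ give $\sqrt{o^\top Ao}+1/\kappa\le1$. The setting of the theorem in [1] is $\delta=0$.

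The model includes the exact membership oracle of $K$. It also includes empirical tests. Suppose that $g$ is log-concave and $g(o)\ge\alpha e^{\zeta}$ with $\zeta>0$, and let $0<s\le1/2$. Concavity of $\ln g$ on rays from $o$ gives $g\ge\alpha e^{s\zeta}$ on $(1-s)\star E$ and $g<\alpha e^{-s\zeta}$ outside $((1+s)(1+\delta))\star E$. An estimate of $g$ with error below $\alpha(1-e^{-s\zeta})$ therefore provides an oracle for $(1-s)\star E$ with shell width $\delta+O(s)$.

We learn $E$ through its gauge. A **frame** consists of an interior point $z$ of $E$ and an invertible matrix $T$. In a frame, put
$$M=\frac{T^\top AT}{\operatorname{dep}(z)},\qquad b=\frac{T^\top A(z-o)}{\operatorname{dep}(z)},\qquad P=M+bb^\top,$$
$$f(x)=x^\top Mx+2b^\top x,\qquad |x|_P=\sqrt{x^\top Px},\qquad \varphi(x)=|x|_P+b^\top x .$$
Direct expansion and the Sherman–Morrison formula give
$$\operatorname{dep}(z+Tx)=\operatorname{dep}(z)(1-f(x)),\qquad b^\top P^{-1}b=1-\operatorname{dep}(z).\tag{1}$$
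For $x\ne0$, the positive solution of $f(x/s)=1$ is $s=\varphi(x)$. Since $f$ is convex and $f(0)=0$, we have $f(x)\ge\varphi(x)$ whenever $\varphi(x)\ge1$. Hence, for any $\eta\ge3\delta/\operatorname{dep}(z)$,
$$z+Tx\in E\iff\varphi(x)\le1,\qquad z+Tx\in(1+\delta)\star E\implies\varphi(x)\le1+\eta.\tag{2}$$

## IV. Querying procedure

### A. Randomly shifted binary search

Bisection finds each entry of $P$ at one query per bit. If the rounding errors are arbitrary, operator norm error $\varepsilon$ requires entrywise precision $\varepsilon/d$. Random shifts of the search grids make these errors independent, so precision $\varepsilon/\sqrt d$ is enough. When $P\preceq I$, a typical entry has size $O(1/\sqrt d)$ and therefore costs only $\log(1/\varepsilon)+O(1)$ queries.

Answers in the shell can still create correlated errors. We show that these have small Frobenius norm, and remove their large eigenvalues by a power method. This gives the following routine.

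**Lemma 1.** *Suppose that $P\preceq I$, $0<\varepsilon\le1$, and a number $\eta$ with $3\delta/\operatorname{dep}(z)\le\eta\le c\varepsilon$ is known. Put $S=d^2+e^{Cd\eta/\varepsilon}$. There is a routine $\mathrm{Estimate}(\varepsilon)$ that, with probability at least $1-10^{-3}e^{-d^{1/8}}$, returns a symmetric matrix $\hat P$ and a vector $\hat b$ with*
$$\|\hat P-P\|\le\varepsilon,\qquad|\hat b-b|\le\varepsilon.$$
*It uses at most $CS\log(2/\varepsilon)$ queries. If $P\succeq I/2$ is also known, it uses at most $D\log(1/\varepsilon)+CS$ queries.*

### B. The algorithm

The operation **Reshape** calls $\mathrm{Estimate}(1/40)$ and replaces $T$ by $T(\hat P+I/40)^{-1/2}$.

**Algorithm 1.**

1. Set $z=0$ and $T=I$. Apply Reshape $\lceil\log\kappa\rceil$ times.
2. Call $\mathrm{Estimate}(1/40)$. If $|\hat b|\le1/4$, go to Step 3. Otherwise set $z\leftarrow z-T\hat b/(4|\hat b|)$, then $T\leftarrow T/\sqrt2$, apply Reshape, and repeat this step.
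3. Call $\mathrm{Estimate}(\varepsilon)$ with $\varepsilon=\tau/50$, and return
$$\hat E=z+T\Big\{x:\sqrt{x^\top\hat Px}+\hat b^\top x\le1-6\varepsilon\Big\}.$$

Steps 1 and 2 use $\eta=3\delta/\gamma$, and Step 3 uses $\eta=4\delta$. The algorithm reports failure if an operation is undefined or its query budget is exhausted. We count queries and assume exact real arithmetic.

### C. Main results

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $0<\tau\le1/2$ and $\delta\le c\min\{\tau,\gamma\}$. Algorithm 1 uses at most*
$$D\log\frac1\tau+C\big(d^2+e^{Cd\delta/\gamma}\big)\log\kappa+Ce^{Cd\delta/\tau}\tag{3}$$
*queries. With probability at least $1-\frac1{10}e^{-d^{1/8}}\log\kappa$, it returns a $\tau$-approximation of $K$.*

In particular, if $\delta\le c\min\{\tau,\gamma\}(\log d)/d$, the count is $D\log(1/\tau)+O(d^2\log\kappa)$, just as for an exact ellipsoid. For $\delta=0$ there is also a deterministic version, which never fails and uses $D\log(1/\tau)+O(d^2\log d\log\kappa)$ queries.

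In the error measure of [1], Theorem 1 gives the following.

**Corollary 1.** *Let $\delta=0$, and write the boundary of $K$ as $q^\top M^*q+h^{*\top}q+1=0$. With the probability stated in Theorem 1, $D\log(\sqrt d/\tau)+O(d^2\log\kappa)$ queries recover $[h^*;\operatorname{vec}(M^*)]$ to Euclidean error $\tau$.*

For the lower bounds we make the learner's task easier: $K$ is convex, the oracle is its exact membership oracle, and $\gamma=1/2$. Let $N^*(\tau,\delta,\kappa)$ be the least number of queries with which a randomized algorithm finds a $\tau$-approximation of every such $K$ with probability at least $2/3$.

**Theorem 2.** *Let $\kappa\ge4$, $0<\tau\le1/2$ and $0\le\delta\le2/5$.*

*(a) $N^*\ge D\log(1/\tau)+\lfloor d^2/4\rfloor\log\kappa-Cd^2$.*

*(b) If $\tau<\delta$, then $N^*=\infty$. Otherwise $N^*\ge\frac16e^{d\delta/(9\tau)}$.*

*(c) If $\tau\le1/20$, then even for $\delta=0$, a correct deterministic algorithm with $N$ queries satisfies*
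$$N\ge\frac{d(d+1)}2\log\frac{c\sqrt d}{\tau\log(N+2)}.$$

At $\tau=1/20$, $\delta=0$ and $\kappa=4$, the deterministic complexity is thus $\Theta(d^2\log d)$, while the randomized complexity is $O(d^2)$.

The two theorems determine the trade-off between queries, model error and accuracy. Let $\tau^*(N,\delta)$ be the infimum of those $\tau\le1/2$ with $N^*(\tau,\delta,4)\le N$, or $1/2$ if there are none.

**Corollary 2.** *For $N\ge2$ and $0\le\delta\le2/5$, put $\rho=1+d/\log N$. Then*
$$c\min\{1,\;2^{-N/D}+\delta\rho\}\le\tau^*(N,\delta)\le C\min\{1,\;2^{-(N-\sqrt N)/D}+\delta\rho\}.$$
*In particular, the two bounds agree up to an absolute constant for all $N\le D^2$.*

For exact ellipsoids, a different Step 1 attains the second coefficient in Theorem 2(a) as well.

**Theorem 3.** *For $\kappa\ge4$ and $0<\tau\le1/2$,*
$$N^*(\tau,0,\kappa)=D\log\frac1\tau+\frac{d^2}4\log\kappa+O\Big(d\log\kappa+d^2\sqrt{\log d\,\log\kappa}\Big).$$

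The remainder is $o(d^2\log\kappa)$ when $d\to\infty$ and $\log\kappa/\log d\to\infty$.

## V. Conclusion

An ellipsoid can be learned with one query per parameter per bit of relative accuracy, plus $O(d^2\log\kappa)$ queries. From a starting point of constant depth, the same count tolerates a departure from an ellipsoid of order $\tau(\log d)/d$. No budget polynomial in $d$ tolerates a larger order.

We have not determined the constant in the exponent $d\delta/\tau$, and Theorem 1 does not cover $\delta\le\tau<\delta/c$. We also do not know whether the dependence on $\gamma$ in (3), or the factor $\log\kappa$ multiplying that exponential, is necessary.

## Appendix

We use four standard facts.

- **(F1)** Let $W$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, centered and bounded by $h$. Then $\|W\|\le Ch\sqrt d$ with probability at least $1-e^{-d}$ [13, Section 4.4].
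- **(F2)** For a uniform unit vector $u$ and $|x|\le1$, $\Pr\{|u^\top x|\ge s\}\le2e^{-ds^2/2}$ [14, Lemma 2.2].
- **(F3)** Let $\mathbf g$ be standard Gaussian and $Y$ symmetric. Then $\langle\mathbf g\mathbf g^\top-I,Y\rangle$ is centered and has variance $2\|Y\|_F^2$. Its absolute value exceeds $s\|Y\|_F$ with probability at most $2e^{-cs}$, by Bernstein's inequality [13, Section 2.8].
- **(F4)** A convex body in $\mathbb R^n$ with centroid $a$ and covariance $\Sigma$ contains $a+\Sigma^{1/2}B$ [15, Theorem 4.1]. Its volume is at most $(2\pi e)^{n/2}\sqrt{\det\Sigma}$, because the Gaussian maximizes entropy for a given covariance.

### A. Proof of Theorem 1 and the corollaries

Suppose that every call to Estimate succeeds.

**Reshaping.** Let $P\preceq I$ and $\mu=1/\lambda_{\min}(P)$. The matrix $H=\hat P+I/40$ satisfies
$$P\preceq H\preceq P+I/20\preceq(1+\mu/20)P.$$
Reshape replaces $P$ by $H^{-1/2}PH^{-1/2}$. It therefore preserves $P\preceq I$ and replaces $\mu$ by at most $1+\mu/20$.

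Initially $|x|/\kappa\le\varphi(x)\le|x|$. Averaging over $\pm x$ gives $\kappa^{-2}I\preceq P\preceq I$. After Step 1 we have $\mu\le20/19+\kappa^220^{-\lceil\log\kappa\rceil}\le2$, that is,
$$I/2\preceq P\preceq I.\tag{4}$$

**Centering.** Assume (4) and $|\hat b|>1/4$, and put $x=-\hat b/(4|\hat b|)$. Then
$$b^\top x\le-\tfrac1{16}+\tfrac1{160},\qquad 0\le x^\top Mx\le\tfrac1{16},\qquad |b|\le1.$$
Thus $a=1-f(x)$ lies in $[21/20,3/2]$. By (1), moving to $z+Tx$ multiplies the depth by $a$.

Before $T$ is rescaled, the new matrix $P'$ satisfies
$$v^\top P'v=\frac{v^\top Mv}{a}+\frac{(b^\top v+v^\top Mx)^2}{a^2}.$$
We have $(v^\top Mx)^2\le v^\top Mv/16$ and $s^2/2-t^2\le(s+t)^2\le2s^2+2t^2$. These give $\frac29P\preceq P'\preceq2P$. Dividing $T$ by $\sqrt2$ puts the matrix between $I/18$ and $I$, and Reshape restores (4).

The depth starts at no less than $\max\{\gamma,1/\kappa\}$, increases at each move, and never exceeds 1. Hence $\eta=3\delta/\gamma$ remains valid, and there are at most $15\log\kappa$ moves. On exit, $|b|\le11/40$. By (1) and (4), $\operatorname{dep}(z)\ge3/4$, so $\eta=4\delta$ is valid in Step 3.

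**The output.** Let $\hat\varphi(x)=\sqrt{x^\top\hat Px}+\hat b^\top x$. By (4),
$$|\hat\varphi(x)-\varphi(x)|\le(\sqrt2+1)\varepsilon|x|,\qquad\varphi(x)\ge\big(\tfrac1{\sqrt2}-\tfrac{11}{40}\big)|x|.$$
Therefore $|\hat\varphi-\varphi|\le6\varepsilon\varphi$. In particular $\hat\varphi(\pm x)>0$ for $x\ne0$, so $\hat P\succ\hat b\hat b^\top$ and $\hat E$ is an ellipsoid.

By (2), $\hat E\subseteq E$. Since $\eta\le\varepsilon\le1/100$, (2) also gives
$$(1+\delta)\star E\subseteq z+\lambda(\hat E-z),\qquad\lambda=\frac{(1+\eta)(1+6\varepsilon)}{1-6\varepsilon}\le1+25\varepsilon.$$
As $z\in\hat E$, the triangle inequality in the norm of $\hat E$ yields
$$z+\lambda(\hat E-z)\subseteq(2\lambda-1)\star\hat E\subseteq(1+\tau)\star\hat E.$$

There are at most $100\log\kappa$ calls to Estimate. All but the last have constant accuracy, and the last satisfies (4). Lemma 1 and a union bound give (3) and the stated probability. ∎

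**Proof of Corollary 1.** Apply Theorem 1 with accuracy $\tau'=\tau/(16\kappa\sqrt d)$. On unit vectors, the support functions of $E$ and $\hat E$ differ by at most $\tau'\kappa$, and that of $E$ is at least 1. Thus $(1-\tau'\kappa)E\subseteq\hat E\subseteq E$.

In the frame $(0,I)$, the two gauges therefore differ by at most $a|x|$, where $a=2\tau'\kappa\le1$. Their odd and even parts show that the vectors $b$ differ by at most $a$, and the matrices $P$ by at most $3a$ in operator norm. The matrices $M=P-bb^\top$ then differ by at most $6a$. Since $(M^*,h^*)=-(M,2b)$, the parameter error is at most $6a\sqrt d+2a\le\tau$. ∎

**Proof of Corollary 2.** By Theorem 2, any attainable $\tau$ is at least each of $c2^{-N/D}$, $\delta$ and $d\delta/(9\ln(6N))$. This proves the lower bound.

For the upper bound, take $\tau=C'(2^{-(N-\sqrt N)/D}+\delta\rho)$ with $C'$ large. We may assume $\tau\le1/2$. With $\kappa=4$ and $\gamma=1/2$, the count (3) is at most
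$$N-\sqrt N-D\log C'+Cd^2+CN^{1/4}\le N.\qquad∎$$

### B. Proof of Lemma 1

A **comparator** for a number $a$ with tolerance $\xi$ takes a threshold $t$ and uses at most one query. It answers "high" only if $a\ge t-\xi$, and "low" only if $a\le t+\xi$. Given an interval of length $\ell\ge\xi$ containing $a$, bisection locates $a$ within $2\xi$ after $\lceil\log(\ell/\xi)\rceil$ comparisons, because $a$ stays within $\xi$ of the current interval.

**Lemma 2.** *Let $0<\xi\le1$, $\eta\le\xi$, and $|u|_P,|v|_P\le2$.*

*(i) There is a comparator for $\varphi(u)$ with tolerance $C\xi$. Hence $\log(1/\xi)+C$ queries determine $\varphi(u)$ within $C\xi$. The two values $\varphi(\pm u)$ determine $|u|_P$ and $b^\top u$ within $C\xi$.*

*(ii) Once $\varphi(\pm u)$ and $\varphi(\pm v)$ have been measured in this way, there is a comparator for $u^\top Pv$ with tolerance $C\xi$.*

*Proof.* To compare $\varphi(x)$ with $t$, answer "high" if $t\le0$. Otherwise query $z+Tx/t$ and answer "low" exactly when it is accepted. By (2), the tolerance is at most $\eta\varphi(x)\le2\eta|x|_P$. Since $|x|_P$ and $b^\top x$ are the even and odd parts of $\varphi$, this proves (i).

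For (ii), put $x=u+v$. We have estimates $\beta$ of $b^\top x$ and $a$ of $|u|_P^2+|v|_P^2$, both within $C\xi$. Given $t$, put $r=a+2t$. If $r<0$, answer "high". Otherwise compare $\varphi(x)$ with $\sqrt r+\beta$.

This compares $|x|_P$ with $\sqrt r$ with tolerance $C\xi$. Because $|x|_P\le4$, it also compares $|x|_P^2$ with $r$ with tolerance $C\xi$. The identity $|x|_P^2=|u|_P^2+|v|_P^2+2u^\top Pv$ finishes the proof. ∎

To prove Lemma 1, it suffices to obtain error $C\varepsilon$ when $\eta\le\varepsilon$, and then to replace $\varepsilon$ by $\varepsilon/C$. Put
$$k=\max\{1,\lceil d\eta/\varepsilon\rceil\},\qquad\sigma=\varepsilon k/d,\qquad m=\lceil d/k\rceil.$$
Then $\eta\le\sigma\le\varepsilon$ and $m\sigma\le2\varepsilon$. Call $k$ *small* if $d\ge d_0$ and $k\le(\ln d)/100$, where $d_0$ is a large absolute constant. Otherwise call it *large*. In that case $d\le e^{Ck}$.

Divide the coordinates into $m$ blocks of size at most $k$. Let $V$ be the union of $1/2$-nets of the unit spheres of the blocks, chosen so that $|V|\le m5^k$. Some block of any vector $y$ has norm at least $|y|/\sqrt m$, so
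$$|y|\le2\sqrt m\,\max_{v\in V}|v^\top y|.\tag{5}$$

**Step 1: first estimates.** Measure all $\varphi(\pm e_i)$ with $\xi=\sigma$. This gives each $b_i$ and $P_{ii}$ within $C\sigma$, and a comparator of tolerance $\xi'=C\sigma$ for each $P_{ij}$. The cost is at most $2d\log(1/\varepsilon)+Cd\log d$.

If $k$ is large, find each $P_{ij}$, $i<j$, within $C\sigma$ by bisection. Since $2d+\binom d2=D$, the total cost is at most $D\log(1/\varepsilon)+Cd^2\log d$.

If $k$ is small, put $h=\varepsilon/\sqrt d$. Our choice of $d_0$ ensures that $\xi'/h=Ck/\sqrt d\le1/4$. For $i<j$, use the grid $h(U_{ij}+\mathbb Z)$, where the $U_{ij}$ are independent and uniform on $[0,1)$. Let $\ell=2^{\lceil\log(1/\varepsilon)\rceil}h\ge d^{-1/2}$.

For $n=0,1,\dots$, test the thresholds $hU_{ij}\pm2^n\ell$ until the left one gives "high" and the right one gives "low". This happens at the latest when $2^n>\sqrt d\,|P_{ij}|+2$. Then bisect down to one grid cell and record its midpoint.

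The cost for this entry is at most
$$\log(1/\varepsilon)+3n+C\le\log(1/\varepsilon)+C(1+dP_{ij}^2).$$
Since $\|P\|_F^2\le d$, the total cost for small $k$ is at most $D\log(1/\varepsilon)+Cd^2$.

In both cases, every entry of the resulting estimates $P^{(0)}$ and $b^{(0)}$ is within $C\varepsilon$ of the truth.

**Step 2: further measurements.** For $|x|\le2$, Lemma 2 determines $\varphi(x)$ within $C\sigma$ using $L=C\log(2d/\varepsilon)$ queries. If $P\succeq I/2$ and $x\neq0$, then
$$\Big|\sqrt{(x^\top P^{(0)}x)_+}-|x|_P\Big|\le\frac{|x^\top(P^{(0)}-P)x|}{|x|_P}\le Cd\varepsilon.$$
In that case $\varphi(x)$ is already known within $Cd\varepsilon$, so $L=C\log d$ queries suffice. By polarization, for $|u|,|v|\le1$, either $u^\top Pv$ or $b^\top u$ can be measured within $C\sigma$ using $4L$ queries.

**Step 3: large $k$.** Measure $u^\top Pv$ and $b^\top u$ for all $u,v\in V$. Return any symmetric $\hat P$ and any $\hat b$ that agree with the measurements within their error bounds. The true parameters show that such a choice exists.

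Applying (5) twice gives $\|\hat P-P\|\le Cm\sigma\le C\varepsilon$. Applying it once gives $|\hat b-b|\le C\varepsilon$. The cost is $C|V|^2L$. Since $d\le e^{Ck}$, both query bounds follow.

This branch is deterministic and is correct for every $k$. When $\delta=0$ we have $k=1$, and using this branch in every call gives the deterministic bound stated after Theorem 1.

**Step 4: the error for small $k$.** Here $|b^{(0)}-b|\le C\sqrt d\,\sigma\le C\varepsilon$, so we return $\hat b=b^{(0)}$.

Let $P^\circ$ be the symmetric matrix with the diagonal of $P$ whose $(i,j)$ entry, for $i<j$, is the midpoint of the grid cell that really contains $P_{ij}$. The entries of $P^\circ-P$ above the diagonal are independent and uniform on $[-h/2,h/2]$.

The cell found in Step 1 is the true cell or one of its neighbours. It is the true cell unless $P_{ij}$ is within $\xi'$ of the grid. These exceptional events depend only on the shifts, so they are independent whatever the oracle does. Each has probability at most $Ck/\sqrt d$.

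By (F1) and Chernoff's bound, with probability at least $1-2e^{-d}$,
$$\|P^\circ-P\|\le C\varepsilon,\qquad\|P^\circ-P^{(0)}\|_F^2\le Ckd^{3/2}h^2+Cd\sigma^2\le Ck\sqrt d\,\varepsilon^2.\tag{6}$$
Assume (6) from now on.

**Step 5: correction for small $k$.** For $|w|\le1$, measure $v^\top Pw$ for all $v\in V$ and choose a vector consistent with these measurements. By (5), it is within $C\varepsilon\sqrt{k/d}$ of $Pw$. Fix $\theta=C\varepsilon\ge\varepsilon$ so large that this error is at most $\theta\sqrt{k/d}$ and $\|P^\circ-P\|\le\theta$.

Start with $X=P^{(0)}$. A *trial* draws a fresh uniform unit vector $w$ and repeats the following at most $\lceil\log d\rceil$ times.

- Compute $y$ with $|y-(P-X)w|\le\theta\sqrt{k/d}$.
- If $|y|\ge3\theta$, put $u=y/|y|$, make the *update* $X\leftarrow X+\frac\theta2(uw^\top+wu^\top)$, and end the trial.
- Otherwise set $w\leftarrow y/(3\theta)$. This preserves $|w|\le1$.

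Return $\hat P=X$ after $\lceil d^{1/5}\rceil$ consecutive trials without an update.

*There are few updates.* At an update, $G=\frac12(uw^\top+wu^\top)$ satisfies $\|G\|_F\le1$ and
$$\langle P^\circ-X,G\rangle=u^\top(P^\circ-X)w\ge|y|-2\theta\ge\theta.$$
So $\|P^\circ-X\|_F^2$ decreases by at least $\theta^2$. By (6), there are at most $Ck\sqrt d$ updates. Since $5^k\le d^{0.02}$, this step uses at most
$$Ck\sqrt d\cdot d^{1/5}\cdot\log d\cdot d^{1.02}L\le Cd^{1.8}L$$
queries. This is within both claimed bounds.

*A large error is detected.* Suppose $\|P-X\|\ge9\theta$. Let $e$ be a unit eigenvector of $P-X$ for an eigenvalue of largest modulus. If $|e^\top w|\ge\sqrt{k/d}$, then
$$|e^\top y|\ge9\theta|e^\top w|-\theta\sqrt{k/d}\ge8\theta|e^\top w|.$$
Each repetition without an update then at least doubles $|e^\top w|$. This cannot happen $\lceil\log d\rceil$ times, because $|w|\le1$. Hence a trial that starts with $|e^\top w|\ge\sqrt{k/d}$ makes an update.

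Write the starting vector as $\mathbf g/|\mathbf g|$, with $\mathbf g$ standard Gaussian and its first coordinate along $e$. The starting condition holds if $|\mathbf g_1|\ge2\sqrt k$ and $\sum_{i>1}\mathbf g_i^2\le2d$. These events are independent. The first has probability at least $2(2\pi)^{-1/2}e^{-9k/2}$, and the second at least $1/2$. Both therefore hold with probability at least $e^{-6k}\ge d^{-0.06}$.

Take a union bound over the successive values of $X$. The total failure probability is at most
$$2e^{-d}+Ck\sqrt d\,e^{-d^{0.14}}\le10^{-3}e^{-d^{1/8}}$$
for $d\ge d_0$. Outside this event, $\|\hat P-P\|<9\theta$. ∎

### C. Proof of Theorem 2

Call two regions *compatible* if they have a common $\tau$-approximation. In every direction, the widths of compatible regions are within a factor $1+\tau$ of each other.

**Part (a).** Consider the ellipsoids
$$E(Q,o)=o+Q^{1/2}B,\qquad Q=Q^\top,\quad\|Q-6I\|\le1,\quad|o|\le1.$$
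They lie between $B$ and $4B$, and $\operatorname{dep}(0)\ge4/5$. If two of them are compatible, their support functions $o^\top v+\sqrt{v^\top Qv}$ differ by at most $\sqrt7\tau$ on unit vectors. Taking odd and even parts gives $\max\{\|Q-Q'\|,|o-o'|\}\le14\tau$.

By comparing volumes, the unit ball of an $n$-dimensional normed space contains at least $r^{-n}$ points at mutual distances greater than $r$. We obtain at least $(14\tau)^{-D}$ pairwise incompatible ellipsoids.

If $\kappa\ge16$, we enlarge this family. Put $s=\kappa/16$, split the coordinates into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and for $\|Y\|\le1$ define
$$L_Y(x_1,x_2)=2(sx_1,\;sYx_1+x_2).$$
The singular values of $L_Y$ lie in $[1,4s]$, so $L_YE(Q,o)$ satisfies Assumption 1.

If $L_YE(Q,o)$ and $L_{Y'}E(Q',o')$ are compatible, comparison of widths gives $\|L_Y^{-1}L_{Y'}\|\le\frac32\sqrt{7/5}<2$. The lower left block of this matrix is $s(Y'-Y)$, so $\|Y-Y'\|\le2/s$. Packing the matrices $Y$ multiplies the size of the incompatible family by at least $(s/2)^{\lfloor d^2/4\rfloor}$.

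For each value of its random seed, an algorithm with $N$ queries has at most $2^N$ outputs. It is therefore correct on at most $2^N$ members of the family, so $2^N$ is at least two thirds of the family's size. This proves (a). For $\kappa<16$, the $\log\kappa$ term is absorbed in $Cd^2$.

**Part (b).** First take $E=B$ and $K=(1+\delta)B\cap\{|x_1|\le1,\,|x_2|\le1\}$. Since $K$ is symmetric, averaging support functions at $\pm v$ shows that a $\tau$-approximation remains one when centered at the origin. Let $F$ be its quadratic form.

Then $F(e_1),F(e_2)\ge1$. Also $(1+\delta)(e_1\pm e_2)/\sqrt2\in K$, so
$$F\big((e_1\pm e_2)/\sqrt2\big)\le\frac{(1+\tau)^2}{(1+\delta)^2}.$$
The parallelogram law forces $\tau\ge\delta$.

Now let $\delta\le\tau$. For a unit vector $u$, put
$$E_u=\{x:|x|^2+9\tau(u^\top x)^2\le1\},\qquad K_u=B\cap(1+\delta)E_u.$$
Then $E_u\subseteq K_u\subseteq(1+\delta)E_u$. After scaling by 3, both $K_u$ and $B$ are admissible instances. They are incompatible, because $(1+\tau)^4<1+9\tau$ and the half-width of $K_u$ along $u$ is at most
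$$\frac{1+\delta}{\sqrt{1+9\tau}}<\frac1{1+\tau}.$$

A point $x\in B\setminus K_u$ satisfies $(u^\top x)^2>2\delta/(9\tau)$. Run the algorithm with the same seed on $B$ and on $K_u$, with $u$ uniform. Apply (F2) to the queries of the run on $B$. The two runs differ with probability at most $2Ne^{-d\delta/(9\tau)}$. Both are correct with probability at least $1/3$, and in that case they must differ. This proves (b).

**Part (c).** Put $n=d(d+1)/2$, and consider the ellipsoids $\{x^\top Ax\le9\}$ with $\|A-2I\|\le1$. They are admissible, and compatible ones satisfy $\|A-A'\|\le3((1+\tau)^2-1)\le7\tau$.

Give the symmetric matrices the Frobenius inner product. By (F1), the set $\mathcal B=\{\|A-2I\|\le1/2\}$ contains at least half of a cube of side $c/\sqrt d$. Its volume is therefore at least $(c/\sqrt d)^n$.

Each answer imposes a linear inequality on $A$. Some sequence of answers is shared by a convex subset of $\mathcal B$ of volume at least $2^{-N}\operatorname{vol}\mathcal B$. Let $\bar A$ be its centroid and $\Sigma$ its covariance operator. By (F4) and the arithmetic–geometric mean inequality,
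$$\operatorname{tr}\Sigma^{1/2}\ge n(\det\Sigma)^{1/(2n)}\ge c\,d^{3/2}\,2^{-N/n}.\tag{7}$$

Write the at most $N$ nontrivial inequalities of this sequence as $\langle Y_i,A-\bar A\rangle\le1$, some of them possibly strict. By (F4), $\|\Sigma^{1/2}Y_i\|_F\le1$. Every symmetric $Z$ satisfies
$$\|Z\|\le7\tau\max_i|\langle Y_i,Z\rangle|.\tag{8}$$
Otherwise we could scale $Z$ so that $7\tau<\|Z\|\le1/2$ and all $|\langle Y_i,Z\rangle|<1$. Then $\bar A$ and $\bar A+Z$ would be incompatible instances with the same answers.

Apply (8) to $Z=\Sigma^{1/2}W$, where $W=\mathbf g\mathbf g^\top-I$. By (F3) and a union bound, $\max_i|\langle\Sigma^{1/2}Y_i,W\rangle|$ has $L^2$ norm at most $C\log(N+2)$. The covariance operator of $W$ is twice the identity, so Cauchy–Schwarz gives
$$2\operatorname{tr}\Sigma^{1/2}=\mathbb E\langle Z,W\rangle\le\mathbb E\big[\|Z\|(|\mathbf g|^2+d)\big]\le C\tau d\log(N+2).$$
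Together with (7), this proves (c). ∎

### D. Proof of Theorem 3

The lower bound is Theorem 2(a). If $\kappa\le d$, the upper bound follows from Theorem 1. Let $\kappa>d$, and put
$$\Lambda=C_1\,2^{\sqrt{\log d\,\log\kappa}}\ge C_1d$$
with $C_1$ a large absolute constant. We replace Step 1 of Algorithm 1 by a Gram–Schmidt procedure in the frame $(0,I)$. Below, norms, inner products and projections refer to $P$ in this frame. Since $\eta=0$, Lemma 2 is available at every precision.

We maintain a basis $t_1,\dots,t_d$, initially the standard one, and a set $J$ of *finished* indices, initially empty. Let $\Pi$ be the orthogonal projection onto the span of the finished vectors. At the start of round $n=0,1,\dots$, two invariants hold.

- The finished vectors span $\operatorname{span}\{e_i:i\in J\}$. Their Gram matrix is entrywise within $\Lambda^{-4}$ of the identity.
- Each unfinished $t_j$ lies in $\Lambda^ne_j+\operatorname{span}\{e_i:i\in J\}$ and has norm at most 1.

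A *pass* of precision $\xi$ on a vector $t$ measures its inner products with the finished vectors within $\xi$, and subtracts the corresponding multiples of those vectors. It leaves $t-\Pi t$ unchanged. The Gram matrix is within $\Lambda^{-3}$ of the identity in operator norm, so the pass replaces $|\Pi t|_P$ by at most $\Lambda^{-3}|\Pi t|_P+2\sqrt d\,\xi$.

A round has three parts.

**1. Projection.** Apply a pass of precision $1/(40\Lambda\sqrt d)$ to each unfinished vector. Afterwards $|\Pi t_j|_P\le0.1/\Lambda$. This requires the $2d$ values $\varphi(\pm t_i)$ and $|J|(d-|J|)\le d^2/4$ inner products. By Lemma 2, the cost is at most
$$\frac{d^2}4(\log\Lambda+C\log d)+Cd\log\Lambda.\tag{9}$$

**2. Finishing.** During this part we maintain $|\Pi t_l|_P\le0.2/\Lambda$ for all unfinished $l$. Measure the norms of the unfinished vectors within $0.1/\Lambda$. If some measured norm, say that of $t_j$, is at least $0.5/\Lambda$, then $|t_j-\Pi t_j|_P\ge0.2/\Lambda$.

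Apply two passes of precision $\Lambda^{-8}$ to $t_j$, which gives $|\Pi t_j|_P\le\Lambda^{-7}$. Divide $t_j$ by its norm, measured within $\Lambda^{-8}$. The result is within $C\Lambda^{-6}$ of the unit vector $\nu$ along $t_j-\Pi t_j$. Adding $j$ to $J$ therefore preserves the first invariant.

For every other unfinished $t_l$, measure $t_l^\top Pt_j$ within $\Lambda^{-8}$ and subtract that multiple of $t_j$. This differs by at most $C\Lambda^{-6}$ from removing the exact component along $\nu$. Hence $|\Pi t_l|_P$, computed with the new $\Pi$, exceeds its previous value by at most $C\Lambda^{-6}$. This happens at most $d$ times, so the bound $0.2/\Lambda$ is maintained. Since $|t_l-\Pi t_l|_P$ does not increase, all norms stay below 2, as Lemma 2 requires.

Repeat this part until all measured norms of unfinished vectors are below $0.5/\Lambda$. It costs $Cd\log\Lambda$ queries per round, and the same amount per finished index.

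**3. Rescaling.** Multiply each unfinished vector by $\Lambda$. Its norm is now at most $0.6$, so the invariants hold for the next round.

An unfinished vector at the start of round $n$ satisfies $1\ge|t_j|_P\ge|t_j|/\kappa\ge\Lambda^n/\kappa$. All indices are therefore finished after at most $1+\log\kappa/\log\Lambda$ rounds. Summing (9) and the finishing costs gives at most
$$\frac{d^2}4\log\kappa+O\Big(d\log\kappa+\frac{d^2\log d\,\log\kappa}{\log\Lambda}+d^2\log\Lambda\Big)$$
queries. By the choice of $\Lambda$, the remainder has the order stated in Theorem 3.

The frame $z=0$, $T=\sqrt{2/3}\,[t_1\cdots t_d]$ satisfies (4). Run Steps 2 and 3 of Algorithm 1 from this frame. Since $\operatorname{dep}(0)\ge1/2$, there are at most 15 centering moves. By Lemma 1, these steps use at most $D\log(1/\tau)+O(d^2)$ queries and succeed with probability at least $2/3$. ∎
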